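# How Many Patterns Are Almost Compatible with a Set of Binary Strings?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Logical Analysis of Data, a pattern is a string over {0,1,-}. It is compatible with a set $S$ of binary strings if every string that it covers lies in $S$. A set of $m$ strings, of any length, is known to have at most $m^{\log_2 3}$ compatible patterns. We ask what becomes of this bound when only a fraction $\delta$ of the covered strings must lie in $S$. The worst-case number of patterns is infinite for $\delta\le 1/2$ and equals $m(m+1)/2$ for $1/2<\delta\le 3/4$. For fixed $3/4<\delta<1$ we prove that it is $m^2\,2^{-(3+o(1))(z\log_2 m)^{2/3}}$, where $z$ is the $\delta$-quantile of the standard normal distribution. Hence any fixed tolerance raises the exponent from $\log_2 3$ to 2. For $\delta=1-m^{-\gamma}$, with $\gamma>0$ fixed, we determine the exponent as the value of an optimization problem in three real variables. Finally, we show that there is a threshold $\gamma^*$, with $0.003<\gamma^*<0.014$, such that the exponent exceeds $\log_2 3$ for $\gamma<\gamma^*$, while for $\gamma>\gamma^*$ the original bound holds up to a factor $1+o(1)$.

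## 1. Introduction

Rules extracted from data are seldom required to hold without exception. A rule that is right in most cases may be much simpler than any rule that is always right, and it is less sensitive to errors in the data. However, every tolerance enlarges the set of candidate rules, and one would like to know by how much.

We study this question in the setting of Logical Analysis of Data (LAD [1]). The samples are binary strings and the rules are *patterns*, i.e., strings in which some bits are replaced by the wildcard "-". Consider for instance

$$S=\{0000,\ 1000,\ 0100,\ 0010,\ 0001\}.$$

The pattern `-000` covers two strings, both in $S$, and is called *compatible* with $S$. The pattern `--00` is not compatible, but three of its four strings are in $S$, and we call it $3/4$-compatible. This set has 9 compatible patterns and 15 patterns that are $3/4$-compatible.

Lancia and Serafini [2] showed that $m$ strings have at most $m^{\log_2 3}$ compatible patterns, whatever their length. They used this fact to model the search for a minimum pattern cover as a set covering problem with few columns. In the language of subcubes, the exact maximum for each number of wildcards is due to Bollobás and Radcliffe [3] and to Bollobás and Leader [4] (see Simon [5] for a recent short proof). The extremal sets are initial segments of the binary order. Kane and Tao [6] obtained other sharp exponents, also independent of the length, from inequalities on two points. All these results count configurations that lie entirely in the given set.

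Patterns with some exceptions are common in LAD [1,7], but we know of no study of their worst-case number under the density condition above. Alon, Axenovich and Goldwasser [8] count subcubes of fixed dimension that meet a set in a prescribed number of points, with no constraint on the size of the set. Closer to our problem are the image-size bounds of Ahlswede, Gács and Körner [9], sharpened by Liu, van Handel and Verdú [10]. They apply to the channel that fills the wildcards with random bits. However, their error terms grow with the length of the strings, which in our problem is not bounded in terms of $m$.

We show that the exponent $\log_2 3$ does not survive any fixed tolerance, because Hamming balls then have many more patterns than subcubes do. The main work is in the matching upper bounds. For fixed $3/4<\delta<1$ we determine the logarithm of the worst-case number up to $O((\log m)^{1/3})$ (Theorem 1). For a tolerance $1-\delta=m^{-\gamma}$ we determine the exponent for every fixed $\gamma>0$ (Theorem 2), and we find when the bound of [2] is restored (Theorem 3).

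Section 2 fixes the notation. Section 3 settles the range $\delta\le 3/4$ and gives a listing algorithm. Section 4 contains the inequality behind our main upper bounds. Sections 5 and 6 deal with fixed and vanishing tolerance, respectively, and Section 7 concludes.

## 2. Basic Definitions

We follow the terminology of [2]. An *$n$-pattern* is an element $p$ of $\{0,1,\text{-}\}^n$. The symbol - is a *gap*, and $G(p)$ is the set of gap positions of $p$. The *span* $S(p)$ consists of the $2^{|G(p)|}$ binary strings that agree with $p$ outside $G(p)$.

Let $S\subseteq\{0,1\}^n$ and $0<\delta\le1$. A pattern $p$ is *$\delta$-compatible* with $S$ if

$$|S(p)\cap S|\ge\delta\,|S(p)|.$$

We write $P_\delta(S)$ for the set of these patterns. A pattern of $P_\delta(S)$ is *maximal* if its span is not strictly contained in the span of another one. We define

$$T_\delta(m)=\sup\{|P_\delta(S)| : n\ge1,\ S\subseteq\{0,1\}^n,\ |S|\le m\},$$

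and we define $T^*_\delta(m)$ in the same way, counting only maximal patterns.

We write $\log$ for the logarithm in base 2, and we set $\alpha=\log 3$ and $L=\log m$. Thus $T_1(m)\le m^\alpha$, with equality when $m$ is a power of 2. The entropy of a probability vector $(a,b,c)$ is $H(a,b,c)$, and $h$ is the binary entropy function. The standard normal distribution function is $\Phi$. The *ball* $B(n,r)$ is the set of strings of length $n$ with at most $r$ ones.

We use the following standard estimates:

- $|B(n,r)|\le(en/r)^r$ for $1\le r\le n$;
- $|B(n,\rho n+O(1))|=O(n^{-1/2}2^{nh(\rho)})$ for fixed $0<\rho<1/2$;
- $\Pr(\mathrm{Bin}(k,1/2)\ge\beta k)\le2^{-k(1-h(\beta))}$ for $1/2\le\beta\le1$.

We also use the Berry–Esseen theorem, whose constant is less than 1 [11]. If $\varepsilon_1,\dots,\varepsilon_k$ are independent uniform signs, $v_i\ge0$ and $\sigma^2=\sum v_i^2>0$, then for all real $x$

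$$\Big|\Pr\Big(\sum v_i\varepsilon_i\le x\Big)-\Phi(x/\sigma)\Big|\le\sigma^{-3}\sum v_i^3. \tag{1}$$

## 3. Elementary Results

For strings $x,y$, let $x\vee y$ be the pattern that has gaps where they differ and their common bit elsewhere. For each $x\in S(p)$ there is exactly one $y$ with $x\vee y=p$, which we call the *antipode* of $x$ in $p$. If $p$ is $\delta$-compatible, at most $2(1-\delta)|S(p)|$ strings of $S(p)$ are outside $S$ or have their antipode outside $S$. Therefore

$$|\{(x,y)\in S\times S: x\vee y=p\}|\ge(2\delta-1)\,|S(p)|. \tag{2}$$

**Proposition 1.** *If $\delta\le1/2$ then $T_\delta(m)=\infty$. If $\delta>1/2$ then $T_\delta(m)\le m(m+1)/2$, with equality for $\delta\le3/4$.*

**Proof.** A single string of length $n$ is covered by $n$ patterns with one gap, and all of them are $1/2$-compatible. For $\delta>1/2$, by (2), each $\delta$-compatible pattern is $x\vee y$ for some unordered pair of possibly equal strings of $S$.

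For the equality, the case $m=1$ is trivial. Otherwise take $S=B(m-1,1)$. Its $m$ strings are $3/4$-compatible, and so are the $(m-1)+\binom{m-1}{2}$ patterns with one or two gaps and zeros elsewhere. □

**Proposition 2.** *For fixed $\delta>1/2$ and a set $S$ of $m$ strings of length $n$, the set $P_\delta(S)$ can be listed in time $O(nm^2)$.*

**Proof.** Compute $x\vee y$ for all ordered pairs, and find the multiplicity of each resulting pattern by radix sort. Discard the patterns that violate (2). The spans of the remaining ones have total size at most $m^2/(2\delta-1)$. So we can expand them all and look up each string in a trie for $S$. □

Beyond $3/4$ the ball of radius 1 is of no use, but larger balls are. For example, $B(n,3)$ has $m=\Theta(n^3)$ strings, and a pattern with five gaps and zeros elsewhere has 26 of its 32 strings in the ball. Hence $T_{13/16}(m)=\Omega(m^{5/3})$, and $5/3>\alpha$.

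## 4. Weights for Patterns

Let $F$ be a set of $N\ge1$ patterns of length $n$. For $p\in F$ and a position $i$, consider the patterns of $F$ that begin with $p_1\cdots p_{i-1}$. Let $a_i,b_i,c_i$ be the fractions of them that have, respectively, 0, 1 and a gap in position $i$. Let $\nu_i$ be the fraction corresponding to the symbol $p_i$. All these numbers depend on $p$, and by telescoping

$$\prod_{i=1}^n\nu_i=1/N. \tag{3}$$

For $0<\theta\le1$ put

$$u_i(0)=1-a_i^\theta,\qquad u_i(1)=1-b_i^\theta .$$

If $i\in G(p)$, then $c_i=\nu_i>0$, and so both values are positive. Given a set $S$ of strings, we define the *weight* of $p$ as

$$\omega_\theta(p)=\sum_{x\in S\cap S(p)}\ \prod_{i\in G(p)}\frac{u_i(x_i)}{c_i^\theta}.$$

The next lemma is a Kraft-type inequality, in the spirit of the coding argument of [12]. The length $n$ does not appear in it.

**Lemma 1.** $\sum_{p\in F}\omega_\theta(p)\le|S|\,N^\theta$.

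**Proof.** Fix $x\in S$ and write a random pattern from left to right. Suppose that the first $i-1$ symbols form a prefix of a pattern of $F$, with fractions $a_i,b_i,c_i$. Copy $x_i$ with probability $a_i^\theta$ if $x_i=0$, and with probability $b_i^\theta$ if $x_i=1$. Otherwise write a gap. Stop if the result is no longer a prefix of a pattern of $F$.

By (3), a pattern $p\in F$ that covers $x$ is produced with probability

$$\prod_{i\notin G(p)}\nu_i^\theta\prod_{i\in G(p)}u_i(x_i)=N^{-\theta}\prod_{i\in G(p)}\frac{u_i(x_i)}{c_i^\theta}.$$

These probabilities add up to at most 1. Summing over $x\in S$ gives the claim. □

To bound $N$ from above, it is therefore enough to show that almost compatible patterns have large weight.

## 5. Fixed Tolerance

In this section $3/4<\delta<1$ is fixed, $z=\Phi^{-1}(\delta)>0.67$, and implied constants depend only on $\delta$.

### 5.1. Sums of Random Signs

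We need to know that, among weights with a given sum, equal weights nearly minimize the $\delta$-quantile of a random signed sum. This is where the hypothesis $\delta>3/4$ is used. Indeed, two equal weights give a nonpositive sum with probability $3/4$.

**Lemma 2.** *There is a constant $C=C(\delta)>4$ with the following property. Let $k\ge0$, let $w_1,\dots,w_k\ge0$ have sum $W$, and put $y=\sqrt k+C$. Then $X=\sum w_i\varepsilon_i$ satisfies*

$$\Pr(X\ge zW/y)\ge1-\delta+1/y.$$

**Proof.** As a function of $\sigma^2$, the difference $\Phi(z)-\Phi(z/\sigma)$ has a positive continuous derivative. So there is $\kappa>0$ with

$$\Phi(z/\sigma)\le\delta-\kappa(\sigma^2-1)\qquad(1\le\sigma\le6z). \tag{4}$$

Put $\eta=\kappa/16$ and $C=\max\{16/\kappa,\ 72z^2/\eta,\ 4/(4\delta-3)\}$.

The case $W=0$ is trivial, so we scale the weights to have $W=y$. By symmetry it suffices to prove

$$\Pr(|X|<z)\le2\delta-1-2/y .$$

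By the choice of $C$, the right-hand side is at least $1/2$. By (1), every open interval $I$ of length $2z$ satisfies

$$\Pr\Big(\sum v_i\varepsilon_i\in I\Big)\le2\Phi(z/\sigma)-1+2\sigma^{-3}\sum v_i^3. \tag{5}$$

*Case 1: some $w_i\ge z$.* Whatever the other signs are, at most one value of $\varepsilon_i$ gives $|X|<z$. So the probability is at most $1/2$.

*Case 2: all $w_i<z$ and $\sigma^2=\sum w_i^2\ge36z^2$.* By (5), the probability is at most $z/\sigma+2z/\sigma\le1/2$.

*Case 3: $\sum w_i^2<36z^2$.* The weights larger than $\eta$ have sum at most $36z^2/\eta\le C/2$. Let $v_i=w_i$ if $w_i\le\eta$, and $v_i=0$ otherwise. Then $V=\sum v_i\ge\sqrt k+C/2$, and $\sigma^2=\sum v_i^2$ satisfies

$$1+C/\sqrt k\le V^2/k\le\sigma^2<36z^2 .$$

Moreover, $\sum(v_i-k^{-1/2})^2=\sigma^2-2V/\sqrt k+1\le\sigma^2-1$. Since $0\le v_i\le\eta$, we have $v_i^3\le4k^{-3/2}+4\eta(v_i-k^{-1/2})^2$. Hence

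$$\sum v_i^3\le\frac4{\sqrt k}+4\eta(\sigma^2-1)\le\Big(\frac4C+4\eta\Big)(\sigma^2-1)\le\frac\kappa2(\sigma^2-1).$$

Condition on the signs of the weights larger than $\eta$. By (4) and (5),

$$\Pr(|X|<z)\le2\delta-1-\kappa(\sigma^2-1)\le2\delta-1-\kappa C/\sqrt k\le2\delta-1-2/y.\qquad\square$$

### 5.2. The Number of Patterns

**Theorem 1.** *For fixed $3/4<\delta<1$ and $m\to\infty$, both $\log T_\delta(m)$ and $\log T^*_\delta(m)$ are equal to*

$$2L-3(zL)^{2/3}+O(L^{1/3}).$$

**Proof.** Since $T^*_\delta\le T_\delta$, we bound the former from below and the latter from above.

*Lower bound.* Let $r=\lceil(zL)^{2/3}/2\rceil$, $n=\lfloor(r/e)m^{1/r}\rfloor$ and $S=B(n,r)$, so that $|S|\le m$. A pattern with $j$ gaps and zeros elsewhere has a fraction $\pi_j=\Pr(\mathrm{Bin}(j,1/2)\le r)$ of its span in $S$. Let $k\ge r$ be the largest integer with $\pi_k\ge\delta$. Applying (1) to $\pi_k$ and $\pi_{k+1}$ gives

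$$2r=k+z\sqrt k+O(1),$$

and therefore $\sqrt k=(zL)^{1/3}+O(1)$. Since $n=2^{\Theta(L^{1/3})}$, we have $n\ge k^2$ for large $m$.

The $\binom nk$ patterns with $k$ gaps and zeros elsewhere are $\delta$-compatible. They are maximal, since any pattern whose span strictly contains one of theirs has the same form, with more gaps. By Stirling's formula,

$$\begin{aligned}\log\binom nk&=k\log\frac{en}k-O(\log k)=\frac{kL}r+k\log\frac rk-O(\log k)\\&=2L-\frac{2zL}{\sqrt k}-k+O\Big(\frac Lk+\sqrt k\Big)=2L-3(zL)^{2/3}+O(L^{1/3}).\end{aligned}$$

*Upper bound.* Take $S$ with $|S|\le m$ such that $F=P_\delta(S)$ has $N=T_\delta(m)$ patterns, and let $\ell=\log N$. By the lower bound and Proposition 1, $\ell=2L-O(L^{2/3})$. Put

$$t=(z\ell/2)^{1/3}=(zL)^{1/3}+O(1),\qquad\tau=\frac{3z}{4t},\qquad\theta=\frac12-\tau .$$

For large $m$ we have $\theta\ge1/3$. By Lemma 1, some $p\in F$ satisfies

$$\omega_\theta(p)\le mN^{\theta-1}. \tag{6}$$

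Let $k=|G(p)|$, $y=\sqrt k+C$ and $\Lambda=\sum_{i\in G(p)}\log(1/c_i)$. By (3), $0\le\Lambda\le\ell$.

Every probability vector $(a,b,c)$ satisfies the identity

$$2(1-\sqrt a)(1-\sqrt b)-c=(1-\sqrt a-\sqrt b)^2 .$$

Also, $1-v^{2\theta}\ge2\theta(1-v)$ for $0\le v\le1$. Hence, at each gap $i$,

$$u_i(0)u_i(1)\ge g_i^2,\qquad\text{where } g_i=\theta\sqrt{2c_i}.$$

Write the larger of $u_i(0),u_i(1)$ as $g_i2^{w_i}$. Then $w_i\ge0$, and the smaller one is at least $g_i2^{-w_i}$. Since $\min(a_i,b_i)\le1/2$, the larger one is at least $1-2^{-1/3}>1/5$. Since $g_i\le\sqrt{c_i/2}$, we get $w_i\ge\frac12\log(1/c_i)-2$. Thus $W=\sum w_i$ satisfies

$$2W\ge\Lambda-4k. \tag{7}$$

Identify each $x\in S(p)$ with a vector of signs, where $\varepsilon_i=+1$ stands for the bit with the larger value of $u_i$ (ties are broken arbitrarily). With $X=\sum w_i\varepsilon_i$ we have

$$\prod_{i\in G(p)}\frac{u_i(x_i)}{c_i^\theta}\ge(\theta\sqrt2)^k\,2^{-\tau\Lambda+X}.$$

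At most a fraction $1-\delta$ of $S(p)$ lies outside $S$. So, by Lemma 2, at least $2^k/y$ strings of $S\cap S(p)$ have $X\ge zW/y$. We insert their contribution into (6), take logarithms and multiply by 2, to obtain

$$2L-\ell\ge2\tau(\ell-\Lambda)+\frac{2zW}y+k\big(1+2\log(1-2\tau)\big)-2\log y .$$

By (7) and $k=(y-C)^2$, there is a constant $C_1=C_1(\delta)$ such that

$$2L-\ell\ge\Big[2\tau(\ell-\Lambda)+\frac{z\Lambda}y\Big]+\Big[\Big(1-\frac{C_1}t\Big)y^2-C_1y\Big].$$

The first bracket is affine in $\Lambda\in[0,\ell]$. It is therefore at least

$$\min\{2\tau\ell,\ z\ell/y\}=\min\{3t^2,\ 2t^3/y\}.$$

If $y>3t$, the second bracket alone exceeds $3t^2$ for large $m$. If $y\le3t$, the second bracket is $y^2-O(t)$, and $y^2+2t^3/y\ge3t^2$ by the arithmetic–geometric mean inequality. In both cases

$$2L-\ell\ge3t^2-O(t)=3(zL)^{2/3}-O(L^{1/3}).\qquad\square$$

The sets used for the lower bound have $n=m^{o(1)}$. So an input of size $m^{1+o(1)}$ can have $m^{2-o(1)}$ maximal $\delta$-compatible patterns. In particular, the exponent 2 in Proposition 2 cannot be lowered for these $\delta$.

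## 6. Vanishing Tolerance

We now let $\delta=1-m^{-\gamma}$, with $\gamma>0$ fixed. A *profile* is a quadruple $(a,b,c,\beta)$ such that $(a,b,c)$ is a probability vector, $1/2\le\beta\le1$, and $\rho:=b+c\beta$ lies in $(0,1/2]$. It describes the patterns with fractions $a,b,c$ of zeros, ones and gaps, together with a ball of relative radius $\rho$. The profile is *$\gamma$-feasible* if

$$c\,(1-h(\beta))\ge\gamma\,h(\rho).$$

Its *ratio* is $H(a,b,c)/h(\rho)$. We define

$$E(\gamma)=\sup\Big(\{\alpha\}\cup\Big\{\frac{H(a,b,c)}{h(\rho)}:(a,b,c,\beta)\text{ is a $\gamma$-feasible profile}\Big\}\Big).$$

The function $E$ is nonincreasing. Feasibility implies $\gamma\rho\log(1/\rho)\le c\le2\rho$, so $\rho\ge2^{-2/\gamma}$ and $E(\gamma)$ is finite. By the same bound, if $\gamma_j\uparrow\gamma$, any sequence of $\gamma_j$-feasible profiles has a subsequence converging to a $\gamma$-feasible profile, and the ratios converge along it. Hence $E$ is left-continuous.

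### 6.1. A Two-Point Inequality

For $f_0,f_1>0$ and $\lambda>0$ consider the power mean

$$M_\lambda(f_0,f_1)=\Big(\frac{f_0^{-1/\lambda}+f_1^{-1/\lambda}}2\Big)^{-\lambda},$$

and let $M_0$ be the minimum. The mean $M_\lambda$ is nondecreasing in $\lambda$. We are interested in the inequality

$$f_0^R+f_1^R+M_\lambda(f_0,f_1)^R\le(f_0+f_1)^R\qquad\text{for all }f_0,f_1>0. \tag{8}$$

For $\lambda=0$ and $R=\alpha$, this is the inequality that solves the recurrence of [2]. We call a pair $(A,\gamma)$, with $A\ge\alpha$ and $\gamma>0$, *admissible* if (8) holds with $R=A/(1-\lambda\gamma)$ for every $0\le\lambda<1/\gamma$.

The next proof uses the familiar duality between norm inequalities and entropy inequalities (see, e.g., [10]).

**Lemma 3.** *The pair $(E(\gamma),\gamma)$ is admissible for every $\gamma>0$.*

**Proof.** Suppose that (8) fails for some $\lambda<1/\gamma$ and $R=E(\gamma)/(1-\lambda\gamma)$. We may assume that $f_0+f_1=1$ and $f_0\ge f_1$. Let $M=M_\lambda(f_0,f_1)$, and let $(a,b,c)$ be the probability vector proportional to $(f_0^R,f_1^R,M^R)$. These three numbers add up to more than 1, so

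$$-a\log f_0-b\log f_1-c\log M<H(a,b,c)/R. \tag{9}$$

Gibbs' inequality states that $h(v)+(1-v)\log g_0+v\log g_1\le\log(g_0+g_1)$ for $g_0,g_1>0$ and $v\in[0,1]$. With $g_j=f_j^{-1/\lambda}$ it gives, for every $\beta\in[0,1]$,

$$\log M\le(1-\beta)\log f_0+\beta\log f_1+\lambda(1-h(\beta)).$$

This also holds trivially for $\lambda=0$. With $g_j=f_j$ and $v=\rho=b+c\beta$, it gives

$$h(\rho)\le-a\log f_0-b\log f_1-c\big[(1-\beta)\log f_0+\beta\log f_1\big].$$

Combining these two inequalities with (9), we obtain

$$h(\rho)<H(a,b,c)/R+\lambda c(1-h(\beta)). \tag{10}$$

Take the largest $\beta\in[1/2,1]$ such that $\rho\le1/2$ and $c(1-h(\beta))\le\gamma h(\rho)$. It exists, because the conditions are closed and, since $a\ge b$, both hold at $\beta=1/2$. For this $\beta$, (10) gives $H(a,b,c)>E(\gamma)h(\rho)$. By maximality, one of three cases occurs.

- If $c(1-h(\beta))=\gamma h(\rho)$, the profile is $\gamma$-feasible, so $H(a,b,c)\le E(\gamma)h(\rho)$.
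- If $\rho=1/2$, then $H(a,b,c)\le\alpha=\alpha h(\rho)$.
- If $\beta=1$, then $\rho=b+c\le1/2$, so $H(a,b,c)\le h(\rho)+\rho\le\frac32h(\rho)<\alpha h(\rho)$.

Each case is a contradiction. □

**Lemma 4.** *The pair $(\alpha,\gamma_0)$ is admissible for $\gamma_0=(2-\alpha)^2/(8\alpha)=0.0135\ldots$*

**Proof.** The polynomial $2\gamma_0\lambda^2-(2-\alpha)\lambda+\alpha$ has discriminant zero, so it is nonnegative. Hence

$$\frac{\alpha}{1-\lambda\gamma_0}\ge\max\Big\{\alpha,\frac{2\lambda}{1+\lambda}\Big\}\qquad(0\le\lambda<1/\gamma_0).$$

Inequality (8) remains true if $R$ increases or $\lambda$ decreases. So it suffices to prove it for $\alpha\le R<2$ and $\lambda=R/(2-R)>1$.

Let $f_0+f_1=1$ and $f_0/f_1=e^{2v}$. Then $\sqrt{f_0f_1}=1/(2\cosh v)$ and $M_\lambda=\sqrt{f_0f_1}\,\cosh(v/\lambda)^{-\lambda}$. Since $(\ln\cosh v)/v^2$ decreases with $|v|$, we have $\cosh(v/\lambda)^{\lambda^2}\ge\cosh v$. As $R+R/\lambda=2$, it follows that

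$$M_\lambda^R\le2^{-R}(\cosh v)^{-2}=2^{2-R}f_0f_1\le\tfrac43f_0f_1 .$$

The function $\varphi(f)=(1-f^{R-1})/(1-f)$ is convex on $(0,1)$, because its power series in $1-f$ has positive coefficients. Therefore

$$\frac{1-f_0^R-f_1^R}{f_0f_1}=\varphi(f_0)+\varphi(f_1)\ge2\varphi(1/2)=4(1-2^{1-R})\ge\tfrac43 .$$

The two displays give (8). □

### 6.2. From Two Points to All Patterns

**Proposition 3.** *If $(A,\gamma')$ is admissible and $\gamma>\gamma'$ is fixed, then $T_{1-m^{-\gamma}}(m)\le(1+o(1))\,m^A$.*

**Proof.** Let $|S|\le m$, let $F=P_{1-m^{-\gamma}}(S)$, and assume that $N=|F|\ge m^A$. For large $m$, each pattern of $F$ has at most $L+1$ gaps. Put $d=(\gamma-\gamma')/4$. For $\lambda\ge0$ define

$$\theta=\theta(\lambda)=\min\Big\{1,\ 1-\frac{1-\lambda\gamma'}A\Big\},\qquad s=\frac1{1+\lambda}.$$

Then $\theta\ge1-1/\alpha>1/3$, and

$$mN^{\theta-1}\le m^{\lambda\gamma'}. \tag{11}$$

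We estimate the weights by an exponential change of measure, with $\lambda$ chosen separately for each pattern.

*Step 1: one gap.* Fix $p\in F$ with $k$ gaps. For $i\in G(p)$ and $j\in\{0,1\}$, let $U_i=u_i(0)^s+u_i(1)^s$ and $q_i(j)=u_i(j)^s/U_i$. We claim that

$$u_i(j)/c_i^\theta\ge q_i(j)\,(2q_i(j))^\lambda . \tag{12}$$

This is equivalent to $c_i^\theta\le2^{-\lambda}U_i^{1+\lambda}$. If $\lambda\ge1/\gamma'$, then $\theta=1$ and $u_i(j)\ge c_i$, so $U_i\ge2c_i^s$ and the claim follows.

Otherwise $\theta=1-1/R$ with $R=A/(1-\lambda\gamma')$. Hölder's inequality and (8) give

$$a_i^\theta f_0+b_i^\theta f_1+c_i^\theta M_\lambda(f_0,f_1)\le f_0+f_1,$$

that is, $c_i^\theta M_\lambda(f_0,f_1)\le u_i(0)f_0+u_i(1)f_1$. For $f_j=u_i(j)^{s-1}$ this reads $c_i^\theta(U_i/2)^{-\lambda}\le U_i$, as claimed.

*Step 2: one pattern.* Consider the probability distribution $Q(x)=\prod_{i\in G(p)}q_i(x_i)$ on $S(p)$, and let $Z(x)=\log(2^kQ(x))$. By (12),

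$$\omega_\theta(p)\ge\sum_{x\in S\cap S(p)}Q(x)\,2^{\lambda Z(x)} .$$

Under $Q$, the variable $Z$ is a sum of $k$ independent terms, and its mean is

$$K_p(\lambda)=\sum_{i\in G(p)}\big(1-h(q_i(1))\big).$$

Each term has a variance of the form $q(1-q)\log^2(q/(1-q))$, which is bounded by an absolute constant. By Chebyshev's inequality, the strings with $|Z-K_p(\lambda)|\le L^{2/3}$ have total probability $1-o(1)$.

Suppose that $K_p(\lambda)\le(\gamma-d)L$. At most $m^{-\gamma}2^k$ of these strings lie outside $S$, and their total probability is at most $m^{-d}2^{L^{2/3}}=o(1)$. Hence, uniformly in $p$ and $\lambda$,

$$K_p(\lambda)\le(\gamma-d)L\quad\Longrightarrow\quad\omega_\theta(p)\ge(1-o(1))\,2^{\lambda(K_p(\lambda)-L^{2/3})}. \tag{13}$$

*Step 3: dependence on $\lambda$.* We can write $K_p(\lambda)=\sum_iD(s\xi_i)$, where $\xi_i=\ln(u_i(1)/u_i(0))$ and $D(v)=1-h(1/(1+e^v))$. Here

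$$D'(v)=\frac{ve^v}{(1+e^v)^2\ln2},$$

so $(1+|v|)\,|D'(v)|$ is bounded.

For $0<a<1$, the derivative of $\ln(1-a^\theta)$ with respect to $\theta$ is $\theta^{-1}v/(e^v-1)$, where $v=-\theta\ln a$. It thus lies in $[0,3]$, and it is zero for $a=0$. Consequently, for $\lambda\ne1/\gamma'$,

$$\Big|\frac{d(s\xi_i)}{d\lambda}\Big|\le|s\xi_i|+3\gamma'.$$

It follows that $K_p$ is Lipschitz with constant $C_2L$, where $C_2>0$ depends only on $\gamma'$. Moreover, $K_p(\lambda)\to0$ as $\lambda\to\infty$, since the $\xi_i$ are eventually constant and $s\to0$.

*Step 4: counting.* Let $\zeta=d/C_2$. For $p\in F$, let $\lambda_p$ be the first value $\lambda\in\{0,\zeta,2\zeta,\dots\}$ with $K_p(\lambda)\le(\gamma-d)L$.

If $\lambda_p>0$, then $K_p(\lambda_p)\ge(\gamma-2d)L=(\gamma'+2d)L$ by Step 3. For large $m$ and $\theta=\theta(\lambda_p)$, (13) and (11) give

$$\omega_\theta(p)\ge\tfrac12\,m^{\lambda_p(\gamma'+d)}\ge\tfrac12\,m^{\zeta d}\cdot mN^{\theta-1}.$$

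By Lemma 1, for each value of $\theta$ there are at most $2Nm^{-\zeta d}$ such patterns. The sequence $\theta(0),\theta(\zeta),\theta(2\zeta),\dots$ is eventually equal to 1, so it takes a finite number of values, independent of $m$. Thus only $o(N)$ patterns have $\lambda_p>0$.

By (13), all the other patterns have $\omega_{\theta(0)}(p)\ge1-o(1)$. Since $\theta(0)=1-1/A$, Lemma 1 gives $(1-o(1))N\le mN^{1-1/A}$, which is the assertion. □

### 6.3. The Exponent and the Threshold

**Theorem 2.** *For every fixed $\gamma>0$, we have $T_{1-m^{-\gamma}}(m)=m^{E(\gamma)+o(1)}$ as $m\to\infty$.*

**Proof.** By Lemma 3 and Proposition 3, $T_{1-m^{-\gamma}}(m)\le(1+o(1))m^{E(\gamma')}$ for every $0<\gamma'<\gamma$. The upper bound follows because $E$ is left-continuous.

For the lower bound, the set $\{0,1\}^{\lfloor L\rfloor}$ has at least $m^\alpha/3$ compatible patterns. Now take a $\gamma$-feasible profile with ratio larger than $\alpha$, so that $\rho<1/2$. Let

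$$n=\lceil L/h(\rho)\rceil,\qquad j=\lfloor bn\rfloor,\qquad k=\lceil cn\rceil,\qquad S=B(n,\ j+\lceil\beta k\rceil).$$

The radius is $\rho n+O(1)$, so $|S|=O(m/\sqrt n)\le m$ for large $m$. For a pattern with $j$ ones and $k$ gaps, the fraction of its span outside $S$ is at most

$$2^{-k(1-h(\beta))}\le2^{-\gamma nh(\rho)}\le m^{-\gamma}.$$

There are $2^{nH(a,b,c)-O(\log n)}=m^{H(a,b,c)/h(\rho)-o(1)}$ such patterns. □

**Theorem 3.** *Let $\gamma^*=\inf\{\gamma>0:E(\gamma)=\alpha\}$. Then $0.003<\gamma^*<0.014$, and:*

- *for fixed $\gamma>\gamma^*$, we have $T_{1-m^{-\gamma}}(m)\le(1+o(1))\,m^{\log_23}$;*
- *for $0<\gamma<\gamma^*$, we have $E(\gamma)>\log_23$, and $E(\gamma)\to2$ as $\gamma\to0$.*

**Proof.** For $\gamma>\gamma^*$, choose $\gamma'\in(\gamma^*,\gamma)$. Then $E(\gamma')=\alpha$, and Lemma 3 and Proposition 3 apply. For $\gamma<\gamma^*$ we have $E(\gamma)>\alpha$ by definition.

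A profile with $b=0$ and $\beta>1/2$ is feasible for all small $\gamma$. Its ratio $h(c)/h(c\beta)$ tends to $1/\beta$ as $c\to0$, and $\beta$ can be arbitrarily close to $1/2$. Since $E\le2$ by Proposition 1 and Theorem 2, the limit is 2.

By Lemma 4, Proposition 3 and Theorem 2, $E(\gamma)=\alpha$ for all $\gamma>\gamma_0$. So $\gamma^*\le\gamma_0<0.014$.

Finally, take $b=0$, $c=2^{-10}$ and $\beta=0.59$. Then

$$H(a,b,c)\ln2\ge c\,(\ln(1/c)+1-c)>7.93\,c,$$

$$h(\rho)\ln2\le\rho\,(\ln(1/\rho)+1)<4.992\,c .$$

By Pinsker's inequality, $(1-h(\beta))\ln2\ge2(0.09)^2=0.0162$. The profile is therefore $0.0032$-feasible, and its ratio exceeds $1.588>\alpha$. So $\gamma^*\ge0.0032$. □

When $m$ is a power of 2, the first bound of Theorem 3 is attained asymptotically by the set of all strings of length $L$.

## 7. Conclusions

We have determined how the worst-case number of candidate patterns depends on the tolerance. For every fixed $\delta\in(1/2,1)$, a set covering model with one column per $\delta$-compatible pattern can be generated in polynomial time, but it may have $m^{2-o(1)}$ columns. If the allowed fraction of exceptions is $m^{-0.014}$, the number of columns is at most $(1+o(1))m^{\log_2 3}$, as in the exact model.

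Theorems 1–3 are asymptotic worst-case statements, and they do not predict the behavior on data sets of practical size. Two questions remain open. We have characterized $\gamma^*$ through the function $E$, but we have only bracketed its value. We also do not know the exact value of $T_\delta(m)$, or the extremal sets, for $3/4<\delta<1$.
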